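\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\DeclareMathOperator{\hop}{hop}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sm}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof that Transformers Learn\\ $k$-fold Composition from a Curriculum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang et al.\ (2025) proved that gradient descent with an easy-to-hard curriculum trains a transformer of depth $1+\log_2k$ to compose $k$ input permutations of $[N]$ with $k$ hidden ones. We give a short, self-contained proof of their main theorem, for the same model and algorithm. One calculation finds the signal in both the attention and the readout updates. One concentration bound, which never involves the trained weights, handles the sampling. One induction on products of stochastic matrices shows that trained layers are accurate and stay in place. The argument also lowers the sample requirement from $\tilde O(k^4N^6)$ to $\tilde O(kN^3)$.
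\end{abstract}

\section{Introduction}

A transformer can follow $k$ pointers with $O(\log k)$ layers by doubling the distance covered in each layer \citep{liu,sanford}. Whether training finds such a solution depends on the data. \citet{wang} made this precise for the \emph{$k$-fold composition} task, which alternates $k$ permutations given in the input with $k$ hidden permutations. With only $k$-step labels, statistical query learners need resources exponential in $k$. Their main theorem \citep[Theorem 3]{wang} shows that polynomially many samples suffice for gradient descent when it is shown labels for $1,2,4,\dots,k$ steps in turn.

The original proof \citep[Appendix C]{wang} has fifteen lemmas. For the first stage, the second stage and the later stages in turn, it expands the gradient in blocks, concentrates it, propagates the forward error and trains the readout. A further Taylor expansion through the network bounds the updates to earlier layers. We know of no other proof of the theorem.

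\paragraph{Our contributions.} We derive the theorem from three short lemmas.
\begin{enumerate}
\item \textbf{One signal calculation.} The population update of each attention layer after the first is a copy of the population update of the preceding readout. A single formula and a single margin check then serve all layers and readouts (Lemma~\ref{lem:margin}).
\item \textbf{One probabilistic step.} We concentrate only statistics of the ideal network, so the analysis of the iterates is deterministic. These statistics are sparse, which gives the better sample bound (Lemma~\ref{lem:conc}).
\item \textbf{One stability estimate.} Every block of the residual stream is a product of stochastic matrices, so errors and derivatives simply add in the column $\ell_1$ norm. One induction controls both on a fixed neighborhood of the ideal weights (Lemma~\ref{lem:stable}).
\end{enumerate}
The only outside result used is Bernstein's inequality.

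\subsection{Related Work: Transformer Theory}

\paragraph{The original analysis.} The task, model and algorithm are due to \citet{wang}. So are several ideas that we keep: each stage trains one layer, the network is compared with an ideal one, independent permutations cancel unwanted terms up to a correction from fixed points, and a saturated softmax protects a trained layer. Our contribution is the shorter argument built on these ideas.

\paragraph{Other training guarantees.} \citet{bietti} interpret single gradient steps as building associative memories, and \citet{nichani} analyze training with a residual stream split into blocks. Both viewpoints are used here. \citet{huang} adapt the layerwise approach of \citep{wang} to parity. Following \citet{kim}, they round the weights after each step, which locks the trained layers. The algorithm below has no such device. \citet{musat} use symmetries of the data to confine population dynamics to a low-dimensional subspace.

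\subsection{Related Work: Compositional Tasks}

Logarithmic-depth constructions were given by \citet{liu} for semiautomata and by \citet{sanford} for $k$-hop induction. \citet{rajaraman} prove curriculum guarantees for semiautomata by reduction to a base learner, rather than by following gradient descent on a transformer.

\section{Preliminaries}

\textbf{Notation.} We write $e_a$ for a standard basis vector and $\one$ for an all-ones vector. For $a\in[N]$, let $\bar e_a=e_a-\one/N\in\R^N$. For a matrix or vector $B$, let $|B|_\infty$ be its largest absolute entry and $\|B\|$ the largest $\ell_1$ norm of a column. The norm $\|\cdot\|$ is submultiplicative, and it equals $1$ on \emph{stochastic} matrices, whose columns are probability vectors. Also $|x^\top Bx'|\le|B|_\infty\|x\|\|x'\|$.

A vector $z\in\R^n$ has \emph{margin $\gamma$ at $a$} if $z_a\ge z_b+\gamma$ for all $b\ne a$. Its softmax $P=\sm(z)$, given by $P_b=e^{z_b}/\sum_ce^{z_c}$, then satisfies
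\begin{equation}\label{eq:sat}
\|P-e_a\|=2(1-P_a)\le2ne^{-\gamma}.
\end{equation}
For any $z$, a directional derivative obeys $\partial P_b=\sum_cP_bP_c(\partial z_b-\partial z_c)$. Hence, for every $a$,
\begin{equation}\label{eq:jac}
\|\partial P\|\le2(1-P_a^2)\,|\partial z|_\infty\le2\|P-e_a\|\,|\partial z|_\infty .
\end{equation}
Integrating the first inequality gives the Lipschitz bound $\|\sm(z)-\sm(z')\|\le2|z-z'|_\infty$.

\subsection{The Composition Task}

Let $N\ge2$, $k=2^{L-1}$ and $T=kN$. Fix hidden permutations $\pi_1,\dots,\pi_k$ of $[N]$. An input is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of permutations of $[N]$. With subscripts modulo $k$, set
\[
\hop_i^r=\sigma_{i+r-1}\circ\pi_{i+r-1}\circ\dots\circ\sigma_i\circ\pi_i\qquad(1\le r\le k).
\]
The cyclic $k$-fold composition task asks for $\hop_i^k(j)$. We call $u=(i,j)\in[k]\times[N]$ a \emph{token} in \emph{segment} $i$, write $e_u=e_i\otimes e_j$, and define
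\[
h_{-1}(u)=j,\qquad h_0(u)=\sigma_i(j),\qquad h_\ell(u)=\hop_i^{2^{\ell-1}}(j)\quad(\ell\in[L]).
\]
Each $h_b$ maps every segment bijectively onto $[N]$.

\subsection{Transformer Architecture}

The model of \citep{wang} has $D=L+2$ blocks of $T$ coordinates, which we number $-1,0,\dots,L$. Let $d=DT$. The input $X^{(0)}\in\R^{d\times T}$ has blocks $Z_{-1}=I$ and $Z_0$, where $Z_0e_{(i,j)}=e_{(i,\sigma_i(j))}$. Its other blocks are zero. Layer $\ell$ has a trainable key-query matrix $W_\ell\in\R^{d\times d}$ and computes
\[
A_\ell=\sm\big(X^{(\ell-1)\top}W_\ell X^{(\ell-1)}\big),\qquad
X^{(\ell)}=X^{(\ell-1)}+W_{OV}^{(\ell)}X^{(\ell-1)}A_\ell ,
\]
with the softmax taken in each column. The fixed value matrix $W_{OV}^{(\ell)}$ sends block $\ell-1$ to block $\ell$ and annihilates the other blocks. The nonzero blocks of $X^{(\ell)}$ are therefore the stochastic matrices $Z_{-1}$ and
\begin{equation}\label{eq:product}
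Z_b=Z_0A_1\cdots A_b\qquad(0\le b\le\ell).
\end{equation}
In particular, $\|X^{(\ell)}\|\le D$ and all entries lie in $[0,1]$. A trainable readout $\Psi_\ell\in\R^{d\times N}$ predicts $h_\ell(u)$ by the distribution $\sm(\Psi_\ell^\top X^{(L)}e_u)$.

\section{Transformer Construction}

In the construction of \citep[Theorem 1]{wang}, layer $\ell$ makes $u=(i,j)$ attend to the token
\[
\alpha_1(u)=(i,\pi_i(j)),\qquad \alpha_\ell(u)=\big(i+2^{\ell-2},\,h_{\ell-1}(u)\big)\quad(\ell\ge2).
\]
By the definition of a hop, $h_\ell=h_{\ell-1}\circ\alpha_\ell$. Let $A_\ell^*$ be the permutation matrix with $A^*_\ell e_u=e_{\alpha_\ell(u)}$. Replacing each $A_\ell$ by $A^*_\ell$ defines the \emph{ideal} matrices $Z_b^*$ and $X_*^{(\ell)}$. Induction on $b$ gives
\[
Z_b^*e_u=e_{i+n_b}\otimes e_{h_b(u)},\qquad\text{where } n_{-1}=n_0=0\text{ and }n_b=2^{b-1}-1\text{ for }b\ge1 .
\]
We write $x_u^\ell=X_*^{(\ell)}e_u$ for the ideal columns.

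\section{Upper Bound for Gradient-based Learning}

\subsection{Training Procedure}\label{sec:alg}

We use Algorithm 1 of \citep{wang}. Each stage has $M$ independent samples $(\sigma,u)$, uniform over all pairs of an input and a token. Let $\E$ denote expectation over one sample, and $\Eh$ the average over the samples of the relevant stage. The loss of stage $\ell$ is
\[
\mathcal L^{(\ell)}=-\Eh\big[\log\sm(\Psi_\ell^\top X^{(L)}e_u)_{h_\ell(u)}\big].
\]
Let $V\in\R^{N\times T}$ be given by $Ve_{(i,j)}=e_j$. Initially every $W_\ell$ is zero, and $\Psi_\ell$ is $\beta_0V^\top$ in block $\ell$ and zero elsewhere. Stage $\ell=1,\dots,L$ makes two updates:
\begin{enumerate}
\item a gradient step of size $\eta$ on $\mathcal L^{(\ell)}$ in all of $W_1,\dots,W_L$ simultaneously;
\item from the resulting point, a gradient step of size $\eta$ on $\mathcal L^{(\ell)}$ in the readouts.
\end{enumerate}
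Only $\mathcal L^{(\ell)}$ involves $\Psi_\ell$, so $\Psi_\ell$ changes only in stage $\ell$.

\subsection{Main Theorem}

\begin{theorem}[Guarantee for curriculum training]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\beta_0\le1$ and $\epsilon,\delta\in(0,1)$, and suppose that
\[
M\ge C\,kN^3L^4\log\frac{kN}{\delta},\qquad
\eta\ge C\,\frac{k^2N^3}{\beta_0}\log\frac{kN}{\epsilon}.
\]
For any hidden permutations, with probability at least $1-\delta$, the parameters after stage $L$ satisfy
\[
\big|\sm(\Psi_\ell^\top X^{(L)}e_{(i,j)})-e_{\hop_i^{2^{\ell-1}}(j)}\big|_\infty\le\epsilon
\qquad\text{for all }\sigma,\ (i,j)\text{ and }\ell\in[L].
\]
\end{theorem}

Theorem 3 of \citep{wang} reaches this conclusion with high probability when $M\ge\tilde\Omega(k^4N^6)$, $\epsilon\le\tilde O(k^{-2}N^{-3})$ and $\eta\ge\tilde\Omega(k^2N^3\beta_0^{-1}\log\frac1\epsilon)$, where tildes hide powers of $\log(kN)$. It follows from Theorem~\ref{thm:main}, since $\log\frac{kN}\epsilon=O(\log(kN)\log\frac1\epsilon)$ for $\epsilon\le\frac12$.

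\begin{remark}
In \citep{wang}, the hypothesis $\beta_0\le1$ appears in the lemmas for each stage rather than in the theorem. Some bound on $\beta_0$ is necessary. Fix $k,N$ and take $\beta_0=\frac12\log\frac1\epsilon$, so that a fixed $\eta$ is admissible as $\epsilon\to0$. Readout entries move by at most $\eta$, so two logits differ by at most $\beta_0+2\eta D$. Every wrong label then keeps probability at least $e^{-2\eta D}\sqrt\epsilon/N$, which eventually exceeds $\epsilon$.
\end{remark}

\subsection{Proof Sketch}

If the earlier layers were ideal, stage $\ell$ would add multiples of two sample averages, $\hat G_\ell$ and $\hat R_\ell$, to $W_\ell$ and $\Psi_\ell^\top$. Their expectations favor the correct token and the correct label by a margin of $1/N$, and the samples approximate these expectations well enough to keep half of it.

The large step turns this margin into an exponentially small attention error, by \eqref{eq:sat}. By \eqref{eq:jac}, the derivatives of the attention are then equally small. The first fact lets the next stage proceed almost as in the ideal network. The second prevents it from disturbing the layers already trained. Appendix~\ref{app} gives the complete proof.

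\section{Discussion and Future Directions}

\paragraph{Samples.} The proof needs no independence between stages, so the same inputs may be relabeled and reused. We do not claim that $kN^3$ is the optimal rate.

\paragraph{Scope.} As in \citep{wang}, the value matrices are fixed and $k$ is a power of two. We have not revisited the statistical query bound or the theorem on data mixtures in that paper. Training the value matrices would destroy the product form \eqref{eq:product} and would need a new argument.

\appendix

\section{Upper Bound: The Complete Proof}\label{app}

We use a weight scale $\lambda$, a tolerance $\tau$, an attention error $\xi$ and a forward error $\Delta$:
\[
\lambda=\frac{\eta\beta_0}{T^2},\qquad \tau=\frac1{16ND^2},\qquad
\xi=2Te^{-\lambda/(2N)},\qquad \Delta=D^2\xi .
\]
If $C$ is large enough, then
\begin{equation}\label{eq:small}
\xi\le\epsilon,\qquad 16\lambda D\Delta\le1,\qquad 6T^2\Delta\le\tau/L .
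\end{equation}
Indeed, $\gamma=\lambda/N$ is at least $C\log(T/\epsilon)$, while $T\ge2$ and $N,L,D\le2T$. So each of $\xi$, $16\lambda D\Delta$ and $6T^2L\Delta/\tau$ is at most $T^{O(1)}\gamma e^{-\gamma/2}\le T^{O(1)}e^{-\gamma/4}\le\epsilon$.

\subsection{Gradient Computation}

Suppose that $W_\ell=0$ at the start of stage $\ell$. On a sample with label $y=h_\ell(u)$, the logits are $\beta_0VZ_{\ell-1}A_\ell e_u$. The attention $A_\ell e_u$ is $\one/T$, and its softmax Jacobian is $(I-\one\one^\top/T)/T$. Write $X=X^{(\ell-1)}$. By the chain rule, the step produces
\begin{equation}\label{eq:step}
W_\ell/\lambda=T\,\Eh\Big[\sum_v\langle e_y-P,\,m_v\rangle\,(Xe_v)(Xe_u)^\top\Big],
\end{equation}
where $v$ ranges over tokens, $P=\sm(\beta_0VZ_{\ell-1}\one/T)$ and $m_v=VZ_{\ell-1}(e_v-\one/T)$.

When $X$ is ideal, $P=\one/N$ and $m_v=\bar e_{h_{\ell-1}(v)}$. The right side of \eqref{eq:step} then becomes
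\[
\hat G_\ell=T\,\Eh\big[\phi_\ell\,(x_u^{\ell-1})^\top\big],\qquad\text{where}\quad
\phi_\ell=\sum_v\Big(\one\{h_{\ell-1}(v)=h_\ell(u)\}-\frac1N\Big)x_v^{\ell-1}.
\]
For the readout, let $\tilde x_u^\ell$ be $x_u^\ell$ with each block after block $\ell$ replaced by $\one/T$, and put
\[
\hat R_\ell=T\,\Eh\big[\bar e_{h_\ell(u)}\,(\tilde x_u^\ell)^\top\big].
\]
Let $G_\ell$ and $R_\ell$ be the expectations of $\hat G_\ell$ and $\hat R_\ell$. None of these four matrices depends on the weights.

\subsection{Proof of Main Theorem}

We use three lemmas, which are proved in the next three subsections.

\begin{lemma}[Margins]\label{lem:margin}
For all $\sigma,u,\ell$, the vector $X_*^{(\ell-1)\top}G_\ell\,x_u^{\ell-1}$ has margin $1/N$ at $\alpha_\ell(u)$, and $R_\ell\,x_u^L$ has margin $1/N$ at $h_\ell(u)$.
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
We have $|G_\ell|_\infty,|R_\ell|_\infty\le1$. With probability at least $1-\delta$, both $|\hat G_\ell-G_\ell|_\infty\le\tau$ and $|\hat R_\ell-R_\ell|_\infty\le\tau$ hold for all $\ell$.
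\end{lemma}

\begin{lemma}[Stability]\label{lem:stable}
Let $0\le t\le L$, and suppose that $|W_s/\lambda-G_s|_\infty\le2\tau$ for all $s\le t$. Let $\partial$ be the derivative in any one entry of any key-query matrix. Then for every $\sigma$,
\[
\|X^{(t)}-X_*^{(t)}\|\le\Delta\qquad\text{and}\qquad\|\partial X^{(t)}\|\le4\Delta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:conc}. We claim that after $t$ stages,
\begin{equation}\label{eq:inv}
|W_s/\lambda-\hat G_s|_\infty\le t\tau/L\quad(s\le t),\qquad W_s=0\quad(s>t).
\end{equation}
This implies the hypothesis of Lemma~\ref{lem:stable}, and it holds for $t=0$. Assume it for $t=\ell-1$ and consider stage $\ell$. The logits read only block $\ell$, so the layers after $\ell$ have zero gradient.

\emph{Earlier layers.} Since $W_\ell=0$, the matrix $A_\ell$ does not depend on the earlier weights. The derivative in any one of them therefore satisfies
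\[
|\partial\mathcal L^{(\ell)}|=\beta_0\big|\Eh\langle e_y-P,\,V(\partial Z_{\ell-1})\one/T\rangle\big|\le4\beta_0\Delta
\]
by Lemma~\ref{lem:stable}. So for $s<\ell$, each entry of $W_s/\lambda$ moves by at most $4T^2\Delta\le\tau/L$.

\emph{The new layer.} By Lemma~\ref{lem:stable} and the Lipschitz bound, $P$ and $m_v$ are each within $2\Delta$ of their ideal values in $\ell_1$. The inner product in \eqref{eq:step} is thus within $4\Delta$ of its ideal value, which lies in $[-1,1]$. Entries of $X$ lie in $[0,1]$ and are within $\Delta$ of their ideal values. Each of the $T$ summands therefore has entrywise error at most $6\Delta$, and $|W_\ell/\lambda-\hat G_\ell|_\infty\le6T^2\Delta\le\tau/L$. This proves \eqref{eq:inv}.

\emph{The readout.} The second update of stage $\ell$ adds $\eta\,\Eh[(e_y-Q)x^\top]$ to $\Psi_\ell^\top$, where $x=X^{(L)}e_u$ and $Q=\sm(\beta_0VZ_\ell e_u)$. At this point Lemma~\ref{lem:stable} applies with $t=\ell$. The later layers attend uniformly, so each later block of $x$ equals $Z_\ell\one/T$. Hence $|x-\tilde x_u^\ell|_\infty\le\Delta$, and $Q$ is within $2\Delta$ of
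\[
\sm(\beta_0e_y)=e_y-\kappa\,\bar e_y,\qquad \kappa=\frac{N}{N-1+e^{\beta_0}}\in[\tfrac12,1].
\]
Write the added matrix as $\mu B$ with $\mu=\eta\kappa/T\ge\lambda$. Then $|B-\hat R_\ell|_\infty\le3T\Delta/\kappa\le\tau$.

\emph{The output.} After the last stage, Lemma~\ref{lem:stable} applies with $t=L$. For any $\sigma$ and $u$, the logits of readout $\ell$ are $\beta_0VZ_\ell e_u+\mu BX^{(L)}e_u$. The first term is largest at $h_\ell(u)$, because $\|VZ_\ell e_u-e_{h_\ell(u)}\|\le\Delta\le1$. For the second,
\[
|BX^{(L)}e_u-R_\ell\,x_u^L|_\infty\le2\tau D+\Delta\le\frac1{4N}.
\]
By Lemma~\ref{lem:margin}, the logits have margin $\mu/(2N)\ge\lambda/(2N)$ at $h_\ell(u)$. By \eqref{eq:sat}, the prediction error is at most $\xi\le\epsilon$.
\end{proof}

\subsection{Margins of the Population Updates}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
For $b\le\ell$, each coordinate of $x_u^\ell$ in block $b$ is the indicator of an event
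\[
\{u\text{ lies in segment }i\text{ and }h_b(u)=a\},
\]
which has probability $1/T$. Label this coordinate $(b,i,a)$. Then column $(b,i,a)$ of $R_\ell$ is the mean of $\bar e_{h_\ell(u)}$ given the event. For $b<\ell$, the same column of $G_\ell$ is the mean of $\phi_\ell$ given the event. All other columns vanish; for $R_\ell$ this is because $\E\,\bar e_{h_\ell(u)}=0$. Multiplying by the ideal column of a token $u=(i,j)$ adds up the columns $(b,i,h_b(u))$.

To compute these means, note that no $\sigma_s$ occurs twice in a hop. Resampling any one that occurs therefore makes the value of the hop uniform.

\emph{Readouts.} Column $(\ell,i,a)$ of $R_\ell$ is $\bar e_a$. Suppose that $b<\ell$ and $(b,\ell)\ne(0,1)$. Then $h_b(u)$ does not involve the last permutation applied in $h_\ell(u)$, so column $(b,i,a)$ is zero.

In the remaining case we condition on $\sigma_i(j)=a$, which leaves $j$ uniform. The label $\sigma_i(\pi_i(j))$ is $a$ if $\pi_i(j)=j$, and is otherwise uniform on $[N]\setminus\{a\}$. If $\pi_i$ has $f_i$ fixed points, the column is
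\[
\frac{f_i}N\,\bar e_a-\Big(1-\frac{f_i}N\Big)\frac{\bar e_a}{N-1}=\rho_i\,\bar e_a,\qquad\text{where}\quad\rho_i=\frac{f_i-1}{N-1}.
\]
Thus, for every input and every $u=(i,j)$,
\begin{equation}\label{eq:R}
R_\ell\,x_u^L=R_\ell\,x_u^\ell=\bar e_{h_\ell(u)}+\one\{\ell=1\}\,\rho_i\,\bar e_{\sigma_i(j)} .
\end{equation}

\emph{Layers $\ell\ge2$.} Let $r=2^{\ell-2}\le k/2$. We average $\phi_\ell$ given $u=(i,j)$ and $\sigma_i,\dots,\sigma_{i+r-1}$, which determine $x_u^{\ell-1}$ and $\alpha_\ell(u)$.

Let $v$ lie in a segment $p\ne i+r$. Modulo $k$, some $s\in\{i+r,\dots,i+2r-1\}$ lies outside $\{p,\dots,p+r-1\}$. Resampling $\sigma_s$ leaves $x_v^{\ell-1}$ and $h_{\ell-1}(v)$ unchanged and makes $h_\ell(u)$ uniform. So the term of $v$ has mean zero.

In segment $i+r$, the indicator in $\phi_\ell$ selects exactly $v=\alpha_\ell(u)$. This segment therefore contributes $e_{i+r+n_b}\otimes\bar e_{h_b(\alpha_\ell(u))}$ to block $b<\ell$. For $b\ge0$ the mean is zero, by resampling $\sigma_{i+r}$. What remains is $e_{i+r}\otimes\bar e_{h_{\ell-1}(u)}$ in block $-1$. Its second factor is the vector whose conditional means form $R_{\ell-1}$. Hence
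\begin{equation}\label{eq:G}
(x_{(p,q)}^{\ell-1})^\top G_\ell\,x_u^{\ell-1}=\one\{p=i+r\}\,\big(R_{\ell-1}\,x_u^{\ell-1}\big)_q .
\end{equation}

\emph{Layer $1$.} Block $-1$ of $\phi_1$ is $\sum_pe_p\otimes\bar e_{\sigma_p^{-1}(h_1(u))}$. Given $u$ and $\sigma_i$, its mean is $e_i\otimes\bar e_{\pi_i(j)}$. It contributes $e_i\otimes\bar e_{\pi_i(a)}$ to column $(-1,i,a)$, and zero to column $(0,i,a)$, where $j$ is uniform. Block $0$ of $\phi_1$ is $\one\otimes\bar e_{h_1(u)}$. By the readout calculation, it contributes zero and $\rho_i\,\one\otimes\bar e_a$ to these two columns. Hence
\begin{equation}\label{eq:G1}
(x_{(p,q)}^0)^\top G_1\,x_u^0=\one\{p=i\}\,(\bar e_{\pi_i(j)})_q+\rho_i\,(\bar e_{\sigma_i(j)})_{\sigma_p(q)} .
\end{equation}

\emph{The margin.} Substitute \eqref{eq:R} into \eqref{eq:G}. In all three formulas, the first term is $1-1/N$ at the desired index and at most $0$ elsewhere. The second term, when present, has the form $\rho_iw$. Here $w$ has entries in $[-\frac1N,1-\frac1N]$, and its entry at the desired index is $\one\{\pi_i(j)=j\}-\frac1N$.

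If $\pi_i(j)=j$, then $\rho_i\ge0$, so the second term is largest at the desired index. Otherwise $f_i\le N-2$, and the second term reduces the margin by at most $\max(\rho_i,0)\le1-2/N$. In both cases a margin of $1/N$ remains.
\end{proof}

\subsection{Concentration}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The nonzero blocks of $X_*^{(\ell-1)}$ are permutation matrices, so $|\phi_\ell|_\infty\le1$. Each coordinate of $x_u^{\ell-1}$ or $\tilde x_u^\ell$ lies in $[0,1]$ and has mean at most $1/T$. Every entry of $\hat G_\ell$ or $\hat R_\ell$ is thus of the form $\Eh Y$ with $|Y|\le T$ and $\E|Y|\le1$. This proves the first claim and gives $\E Y^2\le T$.

Bernstein's inequality \citep[Chapter 2]{blm} states that, for $M$ independent copies of a variable with $\operatorname{Var}Y\le\nu$ and $|Y-\E Y|\le c$,
\[
\Pr\big(|\Eh Y-\E Y|>\tau\big)\le2\exp\Big(-\frac{M\tau^2}{2\nu+2c\tau/3}\Big).
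\]
With $\nu=T$ and $c=2T$, this is at most $2e^{-M\tau^2/(4T)}$. There are at most $2Ld^2$ entries. By a union bound, it suffices that $M\ge4T\tau^{-2}\log(4Ld^2/\delta)$, and the right side is $O(kN^3L^4\log(kN/\delta))$.
\end{proof}

\subsection{Stability of Trained Layers}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
We show by induction on $s\in[t]$ that
\begin{equation}\label{eq:ind}
\|A_s-A_s^*\|\le\xi\qquad\text{and}\qquad\|\partial A_s\|\le4\xi .
\end{equation}
All factors in \eqref{eq:product} have norm $1$. So if \eqref{eq:ind} holds for the first $n$ layers, telescoping and the product rule give $\|Z_b-Z_b^*\|\le b\xi$ and $\|\partial Z_b\|\le4b\xi$ for $0\le b\le n$. Summing over blocks gives both conclusions of the lemma for $X^{(n)}$.

To prove \eqref{eq:ind} for $s$, we may therefore use these conclusions for $X=X^{(s-1)}$ and $X_*=X_*^{(s-1)}$. Since $|G_s|_\infty\le1$ and $\Delta\le\tau$,
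\[
\big|X^\top(W_s/\lambda)X-X_*^\top G_sX_*\big|_\infty\le2\tau D^2+2D\Delta\le\frac1{4N}.
\]
By Lemma~\ref{lem:margin}, column $u$ of $X^\top W_sX$ has margin $\lambda/(2N)$ at $\alpha_s(u)$. Now \eqref{eq:sat} gives $\|A_s-A_s^*\|\le\xi$.

Next, $|W_s|_\infty\le2\lambda$, and $\partial W_s$ is either zero or has a single nonzero entry, equal to $1$. By \eqref{eq:small},
\[
|\partial(X^\top W_sX)|_\infty\le1+2\,|W_s|_\infty\|X\|\,\|\partial X\|\le1+16\lambda D\Delta\le2 .
\]
Applying \eqref{eq:jac} to each column gives $\|\partial A_s\|\le4\xi$.
\end{proof}

\end{document}
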